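# Hankel Singular Values Bound the Error of a Reduced Nonlinear Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subject of this paper is model reduction for the nonlinear filter of a stationary hidden Markov model with a bounded observation function $h$ and white Gaussian noise. The solution operator of the dual control system of Kim and Mehta, followed by the filter, defines a Hankel operator. Suppose the root sum of squares of its singular values beyond the first $k$ is at most $\varepsilon\in(0,1]$. We construct a recursive filter with $k$ linear integrators and $k\log_2(6k/\varepsilon^2)$ bits of memory. It reproduces the optimal estimate of $h$ with time-averaged mean-square error at most $12\|h\|_\infty^2\sqrt{\varepsilon(2+\log(1/\varepsilon))}$, over any whole number of sampling periods. The bound involves neither the number of states nor a mixing rate, and filter stability is not assumed. For a stationary process in discrete time, the same number of bits gives a relative entropy of at most $2\varepsilon$ per step. For $k\ge2$, this discrete-time bound is optimal in the worst case up to a factor of five.

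## 1. Introduction

This paper studies how much of the state of a nonlinear filter can be discarded. The hidden process $X$ is stationary and Markov, and the observation $Z$ is a bounded function of $X$ in additive white noise. The goal is a small recursive filter whose error is known in advance and does not grow with the horizon.

For linear time-invariant (LTI) systems, this is one of the main uses of observability. The observability and reachability gramians determine the Hankel singular values. Balanced truncation keeps the states with the largest values (Moore, 1981), and its error is at most twice the sum of the discarded ones (Enns, 1984; Glover, 1984).

Kim and Mehta (2019) showed that observability of a hidden Markov model (HMM) is dual to controllability of a backward stochastic differential equation (BSDE). They named filter approximation as an intended application. A gramian appears in Kim and Mehta (2022), and Kim (2022, Sec. 9.1) poses gramian-based model reduction as an open question. The closest earlier results are of three kinds.

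- **Linear reductions.** Exact reductions remove redundant directions (Grigoletto and Ticozzi, 2022). Kotsalis, Megretski and Dahleh (2008) give a balanced truncation for discrete-time HMMs with an $\ell^2$ bound on word probabilities. Long words typically have exponentially small probability, so this does not control the filter, which is a ratio of such probabilities.
- **Bounds from stability.** Horizon-independent bounds for approximate filters usually rest on a forgetting rate, and they deteriorate with it (Boyen and Koller, 1998; Le Gland and Oudjane, 2004; Chigansky and van Handel, 2007).
- **Bounds without mixing.** Sharan et al. (2018) obtain a prediction loss $\eta$ from a window whose length is proportional to $1/\eta$. Liu and Moitra (2024) learn sequence distributions of exactly low rank, using projections in relative entropy to keep errors from compounding. Our argument is indebted to both ideas.

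The contributions of the present paper are the following.

(i) For the white noise model, the discarded Hankel singular values bound the time-averaged error of a reduced filter, with an absolute constant (Theorem 1). We know of no earlier bound of this type for the nonlinear filter.

(ii) In discrete time the bound is linear in the discarded tail (Theorem 2). It is optimal up to a constant, even among filters with far more memory (Theorem 3).

(iii) For a finite chain, the singular values come from two gramians. If the chain is reversible, they are bounded by its relaxation times, with no dependence of the tail bound on the spectral gap (Proposition 2).

**Table 1.** Model reduction for linear systems and for the nonlinear filter.

| | Linear-deterministic case (Sec. 2) | Nonlinear-stochastic case (Secs. 4, 5) |
|---|---|---|
| Hankel operator | Past input to future output | Function of the future to its conditional mean given the past |
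| Observability gramian | Energy of the future output | Second moment of the likelihood of the future |
| Reachability gramian | State covariance under white input | Second moment of the filter |
| Reduction | Linear projection | Linear projection and a convex correction |
| Tail | $\sum_{j>k}s_j$ | $(\sum_{j>k}s_j^2)^{1/2}$ |
| Quantity bounded | $H^\infty$ error | Relative entropy per unit time, and time-averaged mean-square error |

Sec. 2 recalls the linear theory, and Sec. 3 introduces the model. The main results are in Sec. 4, the finite state case in Sec. 5, and conclusions in Sec. 6. Proofs are in the Appendix.

## 2. Background: Reduction of linear systems

**Operators.** Consider a stable system $\dot x=Ax+Bu$, $z=Hx$. The Hankel operator maps the past input to the future output. It factors through the present state, as the reachability operator followed by the observability operator. Its squared singular values are the eigenvalues of the product of the two gramians.

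**Truncation.** Projecting onto the leading singular directions gives the reduced system. For a stationary Gaussian process, the corresponding quantities are the canonical correlations between past and future (Akaike, 1975; Desai and Pal, 1984).

**The difficulty.** The Zakai equation is linear and can be projected in the same way. But the projection need not preserve positivity, and the filter divides by the total mass. An error made at one time also enters every later update.

We therefore represent the reduced state by a forecast of the entire future of the observations, and judge it by its logarithmic score. A Bayes update of such a forecast costs nothing. Each truncation is paid for once, when it is made (Lemma 1).

## 3. Problem Formulation

### 3.1 Model & notation

(i) The state $X=\{X_t:t\in\mathbb R\}$ is a stationary, jointly measurable Markov process on a Polish space $\mathbb S$, with marginal law $\bar\mu$.

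(ii) The observation is
$$Z_t=\int_0^t h(X_s)\,ds+W_t .$$
Here $h:\mathbb S\to\mathbb R^m$ is measurable with $0<\|h\|_\infty:=\sup|h|<\infty$, and $W$ is a two-sided Wiener process independent of $X$.

**Notation.** Let $\mathcal Z_t=\sigma(Z_s:0\le s\le t)$. The filter is $\pi_t(f)=\mathsf E(f(X_t)|\mathcal Z_t)$. The past and the future at time $t$ are
$$Z^{t-}=(Z_{t+s}-Z_t)_{s\le0},\qquad Z^{t+}=(Z_{t+s}-Z_t)_{s\ge0}.$$
Their laws $\mathsf P_-$ and $\mathsf P_+$ do not depend on $t$. Relative entropy is denoted by $\mathsf D$, and $\log$ is the natural logarithm.

### 3.2 Reduced filters

Counting real state variables is not enough, because one real number can encode an arbitrarily long record. We allow only linear integrators and a finite register.

**Definition 1.** A *reduced filter* with $k$ integrators, $B$ bits and period $\tau$ is a recursion
$$
\zeta_{n,s}=\int_0^s\Gamma(\theta_n,t)\,dZ_{n\tau+t}\in\mathbb R^k,\qquad
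\hat h_{n\tau+s}=c(\theta_n,s,\zeta_{n,s}),\qquad
\theta_{n+1}=\Phi(\theta_n,\zeta_{n,\tau}),
$$
where $n\ge0$ and $s$ runs over one period. The register $\theta_n$ takes at most $2^B$ values and $\theta_0$ is fixed. The measurable maps $\Gamma,c,\Phi$ do not depend on $n$.

The problem is to make $\hat h_t$ close to $\pi_t(h)$. Other functions of the state are treated in Sec. 4.4.

## 4. Main result: An a priori error bound

### 4.1 Hankel operator

For $g\in L^2(\mathsf P_+)$, put
$$(\mathcal Lg)(x)=\mathsf E\big(g(Z^{0+})\,\big|\,X_0=x\big).$$
If $g=c+\int_0^TU_t^\top dZ_t$, this is the initial value of the dual BSDE with control $U$ and constant terminal value $c$ (Kim and Mehta, 2019, Prop. 1). We depart from their setting in two ways: the horizon is infinite, and $g$ is measured under the true law of $Z$ instead of Wiener measure.

**Definition 2.** The *Hankel operator* $\mathcal H:L^2(\mathsf P_+)\to L^2(\mathsf P_-)$ is
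$$\mathcal Hg=\mathsf E\big((\mathcal Lg)(X_0)\,\big|\,Z^{0-}\big)=\mathsf E\big(g(Z^{0+})\,\big|\,Z^{0-}\big).$$
When $\mathcal H$ is Hilbert–Schmidt, its singular values are denoted by $1=s_1\ge s_2\ge\cdots$, and its *tail* by
$$\delta_k=\Big(\sum_{j>k}s_j^2\Big)^{1/2}.$$

The $s_j$ are the nonlinear canonical correlations of past and future. Let $\phi_j$ and $\psi_j$ be the orthonormal singular functions. The kernel $K=\sum_js_j\phi_j\otimes\psi_j$ is the density of $(Z^{0-},Z^{0+})$ with respect to $\mathsf P_-\otimes\mathsf P_+$. We regard $K$ as an $L^2(\mathsf P_+)$-valued function of the past.

Write $\phi=(\phi_1,\dots,\phi_k)^\top$, $\psi=(\psi_1,\dots,\psi_k)^\top$, $\Sigma=\operatorname{diag}(s_1,\dots,s_k)$ and $K_k=\phi^\top\Sigma\psi$. If $k$ exceeds the rank of $\mathcal H$, replace it by the rank.

### 4.2 Error bound

**Theorem 1.** *Consider the stationary model of Sec. 3.1. Suppose $\mathcal H$ is Hilbert–Schmidt and $\delta_k\le\varepsilon$, where $k\ge1$ and $0<\varepsilon\le1$. Put*
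$$L=2+\log(1/\varepsilon),\qquad \tau=3\sqrt{L\varepsilon}\,/\,\|h\|_\infty^2 .$$
*There is a reduced filter with $k$ integrators, $k\log_2(6k/\varepsilon^2)$ bits and period $\tau$ such that, for every $T\in\{\tau,2\tau,\dots\}$,*
$$
\frac1T\,\mathsf E\int_0^T|\pi_t(h)-\hat h_t|^2dt\;\le\;\frac2T\,\mathsf D\big(\mathsf P|_{\mathcal Z_T}\,\big\|\,\hat{\mathsf P}|_{\mathcal Z_T}\big)\;\le\;12\,\|h\|_\infty^2\sqrt{L\varepsilon}. \tag{1}
$$
*Here $\hat{\mathsf P}$ is a law under which $Z_t-\int_0^t\hat h_s\,ds$ is a Wiener process.*

### 4.3 Construction of the filter

Replacing $Z_t$ by $\|h\|_\infty Z_{t/\|h\|_\infty^2}$ does not change the $s_j$, so assume $\|h\|_\infty=1$. If $\tau>1/4$, then $\hat h=0$ satisfies (1). Assume therefore that $\tau\le1/4$.

**Truncated matrices.** For $0\le s\le\tau$ and $1\le i\le m$, define the $k\times k$ matrices
$$
\hat A=\mathsf E\big[\psi(Z^{\tau+})\phi(Z^{0-})^\top\big],\qquad
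\hat H_i(s)=\mathsf E\big[\psi(Z^{\tau+})\,h_i(X_s)\,\phi(Z^{0-})^\top\big].
$$
For $\xi\in\mathbb R^k$, let $\hat H(s)\xi$ be the $k\times m$ matrix with columns $\hat H_i(s)\xi$.

**Forecasts.** Split a future path as $(z,\omega)$, where $z$ is the first period and $\omega$ is the future after it. Let $\nu$ be Wiener measure on $[0,\tau]$, and put $\Lambda=d\mathsf P_+/d(\nu\otimes\mathsf P_+)$. Define the Hilbert spaces
$$\mathbb H=L^2([0,\tau];\mathbb R^m),\qquad \mathbb G=L^2(\mathsf P_+;\mathbb R\oplus\mathbb H).$$
For $\ell=(a,b)\in\mathbb G$, let
$$J\ell(z,\omega)=a(\omega)+\int_0^\tau b_s(\omega)^\top dz_s .$$
The map $J:\mathbb G\to L^2(\mathsf P_+)$ is bounded (Appendix A.2). The admissible set is
$$
\mathcal E=\Big\{(a,b)\in\mathbb G:\ a\ge1-L,\ \ |b|_{\mathbb H}^2\le\tau,\ \ \int e^{a+|b|_{\mathbb H}^2/2}\,d\mathsf P_+\le1\Big\}.
$$
Each $\ell\in\mathcal E$ defines a forecast $Q_\ell$, the probability measure proportional to $e^{J\ell}\,(\nu\otimes\mathsf P_+)$. Under $Q_\ell$ and given $\omega$, the path $z$ is a Wiener process with drift $b(\omega)$.

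**Tolerance.** Define $\mathcal T:\mathbb R^k\to\mathbb G$ and a function $r$ of the past by
$$\mathcal T\xi=\big(\psi^\top\hat A\xi,\ (\hat H(\cdot)\xi)^\top\psi\big),\qquad r=\|K-K_k\|_{L^2(\mathsf P_+)}+\|J^*K-\mathcal T\phi\|_{\mathbb G}.$$
Let
$$\mathcal D=\{u\in\mathbb R^k:\ \phi^\top u\le\tau^2+2\varepsilon+Lr\quad\mathsf P_-\text{-a.s.}\}.$$
This is a fixed closed convex set containing $0$.

**Recursion.** Put $\gamma=\varepsilon^2/k$. Start from $q_0=1$, a density with respect to $\mathsf P_+$. Period $n$ has four steps.

(i) *Truncate.* Let $v_n=\log\max(q_n,\varepsilon)+\log\Lambda$. The register $\theta_n$ is the vector $\Sigma\int\psi v_n\,d\mathsf P_+$ with each coordinate rounded to the nearest multiple of $\varepsilon/k$.

(ii) *Correct.* Let $\ell_n=(a,b)$ be the unique solution of
$$\min_{\ell\in\mathcal E}\ \gamma\|\ell\|^2+\operatorname{dist}(\theta_n-\mathcal T^*\ell,\mathcal D)^2. \tag{2}$$
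It is shown in Appendix A.2 that
$$b_s(\omega)=\kappa(\omega)\,(\hat H(s)\xi)^\top\psi(\omega) \tag{3}$$
for a vector $\xi\in\mathbb R^k$ and a scalar function $\kappa$, both determined by $\theta_n$.

(iii) *Integrate.* Use the gain $\Gamma(\theta_n,s)=\hat H(s)\xi$, and output
$$
\hat h_{n\tau+s}=\frac{\int b_sw_s\,d\mathsf P_+}{\int w_s\,d\mathsf P_+},\qquad
w_s=\exp\Big(a+\kappa\,\psi^\top\zeta_{n,s}+\tfrac12\int_s^\tau|b_t|^2dt\Big). \tag{4}
$$

(iv) *Condition.* Put $q_{n+1}=w_\tau/\int w_\tau\,d\mathsf P_+$.

On the null set where an integral diverges, put $\hat h=0$ or $q_{n+1}=1$. The density $q_{n+1}$ is not stored. It is determined by $(\theta_n,\zeta_{n,\tau})$, so steps (iv) and (i) together define the map $\Phi$.

### 4.4 Relationship to observability

By duality, the same register also estimates functions in the controllable space of the BSDE.

**Proposition 1.** *In the setting of Theorem 1, let $f=\mathcal Lg$, where $g$ is a bounded function of the observations over $p$ periods. There is a function $\hat f$ of the register such that*
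$$
\limsup_{N\to\infty}\frac1N\sum_{n<N}\mathsf E\,|\pi_{n\tau}(f)-\hat f(\theta_n)|^2\le12\,p\tau\,\|g\|_\infty^2\|h\|_\infty^2\sqrt{L\varepsilon}.
$$

Bounded functions $g$ are dense in $L^2$ of Wiener measure, so these $f$ are dense in the controllable space. For a model that is observable in the sense of Kim and Mehta (2019), they are dense in $C(\mathbb S)$.

### 4.5 Discrete time and optimality

Let $(O_n)_{n\in\mathbb Z}$ be a stationary process with values in a Polish space. Define $\mathcal H$, $s_j$ and $\delta_k$ from the past $(O_n)_{n\le0}$ and the future $(O_n)_{n\ge1}$. Write $\mathsf P_N$ for the law of $O_{1:N}=(O_1,\dots,O_N)$.

**Theorem 2.** *Suppose $\mathcal H$ is Hilbert–Schmidt and $\delta_k\le\varepsilon$, where $k\ge1$ and $0<\varepsilon\le1$. There are a recursion $\theta_{n+1}=\Phi(\theta_n,O_{n+1})$ on $k\log_2(6k/\varepsilon^2)$ bits and one-step predictive laws $\hat p(\cdot\,|\theta_n)$ whose joint law $\hat{\mathsf P}_N$ satisfies*
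$$\mathsf D(\mathsf P_N\|\hat{\mathsf P}_N)\le2\varepsilon N\qquad\text{for all }N\ge1.$$

**Theorem 3.** *Let $0<\varepsilon\le1$, and let $B\ge1$ and $M\ge6B$ be integers. There is a stationary finite Markov chain $(O_n)$ with $\delta_2\le\varepsilon$ and $s_3\le\varepsilon/\sqrt M$ that has the following property. If each prediction depends on $O_{1:n}$ only through a statistic with at most $2^B$ values, then*
$$\mathsf D(\mathsf P_N\|\hat{\mathsf P}_N)\ge0.4\,\varepsilon\,(N-1).$$

Thus, for $k\ge2$, no memory budget depending only on $k$ and $\varepsilon$ improves Theorem 2 by more than a factor of five. Since $M$ is arbitrary, the tail also cannot be replaced by the largest discarded singular value.

**Remark 1.** Theorem 2 applies to consecutive segments of $Z$, but the resulting filter must store a path segment. Theorem 1 replaces that segment by $k$ integrators, at the price of the square root in (1).

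## 5. Finite state-space case

Let $\mathbb S$ have $d$ points and let the rate matrix $A$ be irreducible. Define two random vectors and their gramians by
$$
\bar\pi(x)=\mathsf P(X_0=x|Z^{0-}),\quad \eta(x)=\frac{\mathsf P(X_0=x|Z^{0+})}{\bar\mu(x)},\quad
G_r=\mathsf E\,\bar\pi\bar\pi^\top,\quad G_o=\mathsf E\,\eta\eta^\top .
$$

**Proposition 2.** *(i) The operator $\mathcal H$ has rank at most $d$. The nonzero $s_j^2$ are the nonzero eigenvalues of $G_rG_o$.*

*(ii) Suppose the chain is reversible. Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_d$ be the eigenvalues of $-A$, and let $n_0$ be the number of them below $4\|h\|_\infty^2$. For $1\le k<d$,*
$$
s_{k+1}\le\frac{\|h\|_\infty^2}{2\lambda_{k+1}},\qquad \delta_k\le\frac{\sqrt{2n_0}\,\|h\|_\infty^2}{\lambda_{k+1}}.
$$

For example, consider a reversible chain with $k$ slow modes and $\lambda_{k+1}\gg\sqrt k\,\|h\|_\infty^2$. It has an accurate filter with $k$ integrators, however large $d$ is and however small the gap $\lambda_2$ is.

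## 6. Conclusion and Future Directions

For a stationary model with a bounded observation function, the Hankel singular values give an a priori bound on the error of a reduced nonlinear filter. No forgetting rate enters the bound.

Three questions remain. The exponent $1/2$ in Theorem 1 is not shown to be optimal. The bounds are averages over time, and we have no bound at each fixed time. Finally, what is reduced is the memory of the filter: we make no claim about the cost of computing the singular functions or solving (2).

## Appendix A. Proofs

### A.1 The cost of changing a forecast

Let $(O_n)$ be stationary, and let $\mathsf P_+$ be the law of $(O_1,O_2,\dots)$. For $n\ge0$, let $Q_n$ be a probability measure on sequences that depends measurably on $O_{1:n}$. It is a forecast of $(O_{n+1},O_{n+2},\dots)$.

Let $Q_n'$ be the law of the remaining coordinates under $Q_{n-1}$, given that the first equals $O_n$. Put $Q_0'=\mathsf P_+$. Let $\hat{\mathsf P}$ be the law that draws each $O_{n+1}$ from the first marginal of $Q_n$.

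**Lemma 1.** *If $Q_n'\ll Q_n$ for all $n$, then*
$$\mathsf D(\mathsf P_N\|\hat{\mathsf P}_N)\le\mathsf E\sum_{n=0}^{N-1}\log\frac{dQ_n'}{dQ_n}(O_{n+1},O_{n+2},\dots).$$

*Proof.* Let $R_n$ draw $O_{1:n}$ from $\hat{\mathsf P}$ and the rest from $Q_n$. Put $R_{-1}=\mathsf P_+$. Then $R_{n-1}$ draws $O_{1:n}$ from $\hat{\mathsf P}$ and the rest from $Q_n'$. Hence $dR_{n-1}/dR_n=dQ_n'/dQ_n$, and the right side of the claim equals $\mathsf D(\mathsf P_+\|R_{N-1})$. The first $N$ coordinates of $R_{N-1}$ have law $\hat{\mathsf P}_N$, and taking marginals does not increase relative entropy. ∎

### A.2 Proof of Theorem 1

We use the normalization of Sec. 4.3. Let $S=(h(X_s))_{0\le s\le\tau}$, so that $|S|_{\mathbb H}^2\le\tau$. For $b\in\mathbb H$, let $\nu_b$ be the law of a Wiener process with drift $b$. The following fact is used repeatedly:

(I) The increments of $W$ on $[0,\tau]$ are independent of $(X,Z^{0-},Z^{\tau+})$.

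**Step 1: Norm bounds.** By (I), $\Lambda(\cdot,\omega)$ is the average of $d\nu_S/d\nu$ over the conditional law of $S$ given $Z^{\tau+}=\omega$. Thus $\Lambda>0$ and $\int\Lambda^{-1}d\mathsf P_+=1$. By Jensen's inequality,
$$\int\Lambda\,d\mathsf P_+=\int\Lambda^2\,d(\nu\otimes\mathsf P_+)\le e^\tau .$$
Since $x^2\le e^x+e^{-x}-2$, it follows that $\|\log\Lambda\|^2\le e^\tau-1\le1$ in $L^2(\mathsf P_+)$.

Call $v$ a *score* if $v=\log\max(q,\varepsilon)+\log\Lambda$ for some probability density $q$ with respect to $\mathsf P_+$. Using $x^2\le e^x$ for $x\ge0$, every score satisfies
$$\|v\|\le\big(\log^2(1/\varepsilon)+1\big)^{1/2}+1\le L,\qquad \int e^v\,d(\nu\otimes\mathsf P_+)\le1+\varepsilon .$$
In the same way, $\|\ell\|^2\le(L-1)^2+1+\tau\le L^2$ on $\mathcal E$. The set $\mathcal E$ is convex, contains $0$, and is closed by Fatou's lemma. It is therefore weakly compact, and the strongly convex problem (2) has a unique solution.

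Write $\vartheta(v)=\Sigma\int\psi v\,d\mathsf P_+$. By Bessel's inequality, $|\vartheta(v)|\le L\le2/\varepsilon$. Each coordinate of the register therefore takes at most $2Lk/\varepsilon+2\le6k/\varepsilon^2$ values. This gives the stated number of bits.

**Step 2: Truncation error.** Evaluate $a$ and $b$ at $Z^{\tau+}$. By (I),
$$\|J\ell\|^2=\mathsf E\big(a+\langle b,S\rangle_{\mathbb H}\big)^2+\mathsf E|b|_{\mathbb H}^2\le(2+\tau)\|\ell\|^2\le3\|\ell\|^2 .$$
Regard $F=J^*K$ as an element of $L^2(\mathsf P_-\otimes\mathsf P_+;\mathbb R\oplus\mathbb H)$. It is characterized by
$$
\big\langle F,\ f\otimes g\otimes(a_0,b_0)\big\rangle=\mathsf E\Big[f(Z^{0-})\,g(Z^{\tau+})\Big(a_0+\int_0^\tau b_0^\top dZ\Big)\Big] \tag{5}
$$
for $f\in L^2(\mathsf P_-)$, $g\in L^2(\mathsf P_+)$ and $(a_0,b_0)\in\mathbb R\oplus\mathbb H$.

Let $\Pi_-$ and $\Pi_+$ be the orthogonal projections onto the spans of $\phi$ and $\psi$, acting in the respective variables. By (5) and (I), $\Pi_-\Pi_+F=\mathcal T\phi$. Also $(1-\Pi_-)F=J^*(K-K_k)$, whose squared norm is at most $3\delta_k^2$.

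Now cut the time axis at $\tau$ instead of $0$. Define
$$J_-(a,b)=a(Z^{0-})+\int_0^\tau b_s(Z^{0-})^\top dZ_s,$$
which is a function of $Z^{\tau-}$. As above, $\|J_-\|^2\le3$. By (5) and stationarity, $F=J_-^*K$, with $J_-^*$ acting in the past variable. Hence $\|(1-\Pi_+)F\|^2\le3\delta_k^2$ as well.

The decomposition $F-\Pi_-\Pi_+F=(1-\Pi_-)F+\Pi_-(1-\Pi_+)F$ is orthogonal. Therefore $\|F-\mathcal T\phi\|^2\le6\delta_k^2$, and
$$\mathsf E\,r\le(1+\sqrt6)\,\varepsilon. \tag{6}$$
By Step 1 and the Cauchy–Schwarz inequality, outside a single null set of pasts,
$$\big|\langle K,v-J\ell\rangle-\phi^\top\big(\vartheta(v)-\mathcal T^*\ell\big)\big|\le Lr \tag{7}$$
for all scores $v$ and all $\ell\in\mathcal E$.

**Step 3: One admissible forecast serves for all pasts.** We claim that for every score $v$ there is $\ell^\circ\in\mathcal E$ with
$$\langle K,v-J\ell^\circ\rangle\le\tau^2+2\varepsilon\qquad\mathsf P_-\text{-a.s.} \tag{8}$$

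Let $\rho$ be a bounded probability density with respect to $\mathsf P_-$, and put $\mathsf P^\rho=\rho(Z^{0-})\,\mathsf P$. Fact (I) remains true under $\mathsf P^\rho$. Under this measure, let $p$ be the density of $Z^{\tau+}$ with respect to $\mathsf P_+$. Set
$$b(\omega)=\mathsf E^\rho(S\,|\,Z^{\tau+}=\omega),\qquad a=\log\frac{\max(p,\varepsilon)}{1+\varepsilon}-\frac12|b|_{\mathbb H}^2,$$
with $b=0$ where $p=0$. Then $\ell=(a,b)$ belongs to $\mathcal E$.

Given $Z^{\tau+}=\omega$, the law $\bar\nu$ of the first period is a mixture of the $\nu_S$. Let $S'$ be a conditionally independent copy of $S$, and put $\Delta=\langle S-b,S'-b\rangle_{\mathbb H}$. Conditionally, $\Delta$ has mean zero and second moment at most $\tau^2$. Moreover $|\Delta|\le4\tau\le1$, so $e^\Delta\le1+\Delta+\Delta^2$. The usual second-moment formula for Gaussian mixtures gives
$$\mathsf D(\bar\nu\|\nu_b)\le\log\int\Big(\frac{d\bar\nu}{d\nu_b}\Big)^2d\nu_b=\log\mathsf E^\rho(e^\Delta\,|\,\omega)\le\tau^2 .$$

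Let $f$ be the density of $Z^{0+}$ under $\mathsf P^\rho$ with respect to $\nu\otimes\mathsf P_+$. It satisfies $f\le\|\rho\|_\infty\Lambda$, so $\log f$ is $\mathsf P^\rho$-integrable. Since
$$f=p\,\frac{d\bar\nu}{d\nu},\qquad e^{J\ell}=\frac{\max(p,\varepsilon)}{1+\varepsilon}\,\frac{d\nu_b}{d\nu},$$
we obtain $\mathsf E^\rho(\log f-J\ell)\le\varepsilon+\tau^2$. Jensen's inequality and Step 1 give $\mathsf E^\rho(v-\log f)\le\varepsilon$. Adding these,
$$\min_{\ell\in\mathcal E}\int\rho\,\langle K,v-J\ell\rangle\,d\mathsf P_-\le\tau^2+2\varepsilon\qquad\text{for every }\rho .$$

The integral is affine in each of $\rho$ and $\ell$. It is weakly continuous in $\ell$ on the weakly compact convex set $\mathcal E$, and the densities $\rho$ form a convex set. Under these conditions the minimax theorem (Fan, 1953) allows $\sup_\rho$ and $\min_\ell$ to be exchanged. The supremum over $\rho$ is the essential supremum over pasts, which proves (8).

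Together, (7) and (8) give
$$\vartheta(v)-\mathcal T^*\ell^\circ\in\mathcal D. \tag{9}$$

**Step 4: Proof of (3).** Put $u=\theta_n-\mathcal T^*\ell_n$ and $\xi=(u-\operatorname{proj}_{\mathcal D}u)/\gamma$. The optimality condition for (2) is
$$\langle\ell_n-\mathcal T\xi,\ \ell-\ell_n\rangle\ge0\qquad\text{for all }\ell\in\mathcal E.$$
Thus $\ell_n=(a,b)$ is the point of $\mathcal E$ nearest to $\mathcal T\xi$.

Let $\beta(\omega)\in\mathbb H$ be the second component of $\mathcal T\xi$. Replace $b(\omega)$ by its projection onto the segment from $0$ to $\beta(\omega)$. This increases neither $|b|_{\mathbb H}$ nor $|b-\beta|_{\mathbb H}$. The result is still in $\mathcal E$ and is no farther from $\mathcal T\xi$. By uniqueness of the nearest point, $b=\kappa\beta$ with $0\le\kappa\le1$.

This is (3). It shows that $J\ell_n=a+\kappa\,\psi^\top\zeta_{n,\tau}$, so $Q_{\ell_n}$ can be conditioned on the current period using only the $k$ integrators.

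**Step 5: Cost of one period.** Let $O_n$ be the increments of $Z$ on $[(n-1)\tau,n\tau]$, and put $Q_n=Q_{\ell_n}$. By Step 4, $Q_n'=q_n\mathsf P_+$. Since $e^{J\ell_n}$ has total mass at most one,
$$\log\frac{dQ_n'}{dQ_n}\le v_n-J\ell_n .$$
The functions $v_n$ and $\ell_n$ are determined by $Z^{n\tau-}$. The conditional mean of the right side given $Z^{n\tau-}$ is therefore $\langle K,v_n-J\ell_n\rangle$, with $K$ evaluated at that past.

The rounding error $e=\theta_n-\vartheta(v_n)$ satisfies $|e|\le\sqrt\gamma/2$. By (9), the minimum in (2) is at most $\gamma L^2+|e|^2$. Hence
$$\operatorname{dist}\big(\vartheta(v_n)-\mathcal T^*\ell_n,\ \mathcal D\big)\le\sqrt\gamma\,L+2|e|\le\sqrt\gamma\,(L+1).$$
Because $\mathcal D$ is separable, its defining inequality holds for all $u\in\mathcal D$ outside a single null set. It can thus be applied to a random point of $\mathcal D$. Using (7),
$$\langle K,v_n-J\ell_n\rangle\le\tau^2+2\varepsilon+2Lr+\sqrt\gamma\,(L+1)\,|\phi| .$$
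By (6) and $\mathsf E|\phi|\le\sqrt k$, the mean of the right side is at most
$$\tau^2+(3+2\sqrt6)L\varepsilon+3\varepsilon\le\tau^2+9L\varepsilon=2\tau^2 .$$
Here we used $L\ge3$, which follows from $\tau\le1/4$. For $T=N\tau$, Lemma 1 now gives
$$\mathsf D\big(\mathsf P|_{\mathcal Z_T}\,\big\|\,\hat{\mathsf P}|_{\mathcal Z_T}\big)\le2\tau T=6\sqrt{L\varepsilon}\;T .$$
This is the second inequality in (1).

**Step 6: Mean-square error.** Under $Q_n$, the first period consists of a signal $b(\omega)$ of bounded energy plus independent white noise. Formula (4) is the conditional mean of that signal.

The law of such an observation has density $\exp(\int\hat h^\top dZ-\frac12\int|\hat h|^2dt)$ with respect to Wiener measure (Liptser and Shiryaev, 2001, Ch. 7). Multiplying over periods gives the density of $\hat{\mathsf P}$. The same formula with $\pi(h)$ in place of $\hat h$ gives the density of $\mathsf P$. With $I_t=Z_t-\int_0^t\pi_s(h)\,ds$ denoting the innovation,
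$$
\log\frac{d\mathsf P}{d\hat{\mathsf P}}\Big|_{\mathcal Z_t}=\int_0^t(\pi_s(h)-\hat h_s)^\top dI_s+\frac12\int_0^t|\pi_s(h)-\hat h_s|^2ds .
$$
Stop at time $T$, or earlier if the last integral reaches a given level. The stochastic integral then has mean zero. The relative entropy on the stopped $\sigma$-algebra is at most that on $\mathcal Z_T$. Letting the level tend to infinity proves the first inequality in (1). ∎

### A.3 Proof of Proposition 1

By the Markov property, $\pi_{n\tau}(f)=\mathsf E(g(Z^{n\tau+})|\mathcal Z_{n\tau})$. The same conditional mean under $\hat{\mathsf P}$ depends only on $\theta_n$. Call it $\hat f(\theta_n)$.

Let $D_n$ be the relative entropy on $\mathcal Z_{n\tau}$. Pinsker's inequality and the chain rule give
$$\mathsf E|\pi_{n\tau}(f)-\hat f(\theta_n)|^2\le2\|g\|_\infty^2\,(D_{n+p}-D_n).$$
The sum of $D_{n+p}-D_n$ over $n<N$ is at most $pD_{N+p}$. The claim follows from (1). ∎

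### A.4 Proof of Theorem 2

**Step 1: Construction.** Put $\alpha=\varepsilon/\sqrt2$ and $\gamma=\varepsilon/(2k)$. Let $\Psi(y)=e^y$ for $y\ge\log\alpha$. For $y<\log\alpha$, let $\Psi$ be the second-order Taylor polynomial of $e^y$ at $\log\alpha$. Then
$$\Psi(y)\ge e^y,\qquad\Psi''\ge\alpha .$$
The function $g=(\Psi')^{-1}$ is increasing and Lipschitz on $\mathbb R$.

Given the density $q_n=dQ_n'/d\mathsf P_+$, put $v=\log\max(q_n,\alpha)$. Let $\theta_n$ be $\int\psi v\,d\mathsf P_+$ with each coordinate rounded to the nearest multiple of $\varepsilon/k$. The rounding error $e$ satisfies $|e|\le\gamma\sqrt k$. Since $\|v\|\le1+\log(1/\alpha)\le\sqrt2/\varepsilon$, each coordinate takes at most $6k/\varepsilon^2$ values.

Let $\xi\in\mathbb R^k$ solve
$$\int\psi\,g(\xi^\top\psi)\,d\mathsf P_++\gamma\xi=\theta_n .$$
The left side is the gradient of a strongly convex $C^1$ function, so there is exactly one solution. Put
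$$\ell=g(\xi^\top\psi),\qquad C=\int e^\ell d\mathsf P_+,\qquad Q_n=C^{-1}e^\ell\,\mathsf P_+ .$$
The constant $C$ is finite because $e^{g(y)}\le\max(y,\alpha)$. The prediction is the first marginal of $Q_n$.

Since $K$ exists, $\mathsf P_+$ is absolutely continuous with respect to the product of the law of $O_1$ and $\mathsf P_+$. Therefore $Q_{n+1}'\ll\mathsf P_+$, and its density depends only on $(\theta_n,O_{n+1})$. This defines $\Phi$, and Lemma 1 applies.

**Step 2: Cost of one step.** The function $u=v-\ell$ satisfies $\int\psi u\,d\mathsf P_+=\gamma\xi-e$. Integrating $\Psi(v)\ge\Psi(\ell)+(\xi^\top\psi)u+\alpha u^2/2$ gives
$$1+\alpha\ge C+\xi^\top(\gamma\xi-e)+\tfrac\alpha2\|u\|^2 .$$
Also $\log(dQ_n'/dQ_n)\le u+\log C\le u+C-1$.

Put $x=\Sigma\phi$ and $r=\|K-K_k\|$, both evaluated at the past at time $n$. The conditional mean of $u$ given that past is
$$\langle K,u\rangle\le x^\top(\gamma\xi-e)+r\|u\| .$$
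The conditional mean of $\log(dQ_n'/dQ_n)$ is thus at most
$$
\alpha+r\|u\|-\tfrac\alpha2\|u\|^2+(x-\xi)^\top(\gamma\xi-e)\le\alpha+\frac{r^2}{2\alpha}+\frac{|\gamma x-e|^2}{4\gamma}.
$$
Since $\mathsf Er^2\le\varepsilon^2$ and $\mathsf E|x|^2\le k$, its mean is at most $\sqrt2\,\varepsilon+\gamma k<2\varepsilon$. Lemma 1 completes the proof. ∎

### A.5 Proof of Theorem 3

The example places the index problem of one-way communication complexity at the jumps of a two-state chain. Put $p=\varepsilon/\sqrt2$ and $O_n=(S_n,V_n,I_n,C_n)$, where:

- the sign $S_n$ flips with probability $p$ at each step;
- $V_n\in\{\pm1\}^M$ and $I_n\in\{1,\dots,M\}$ are drawn independently and uniformly at each step;
- $C_n=V_{n-1}(I_n)$ if $S_n\ne S_{n-1}$, and otherwise $C_n$ is an independent fair sign.

This is a Markov chain with uniform invariant law, and
$$K=2(1-p)\mathbf 1_{S_0=S_1}+2p\,\mathbf 1_{S_0\ne S_1}+2p\,\mathbf 1_{S_0\ne S_1}\,C_1V_0(I_1).$$
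The first two terms together have rank at most two. The last has Hilbert–Schmidt norm $\sqrt2\,p$ and operator norm $p/\sqrt M$. This gives the bounds on $\delta_2$ and $s_3$.

Let $\theta_n$ be the statistic used at time $n\ge1$, and let $\mathsf H$ denote Shannon entropy. In the chain rule for relative entropy, step $n+1$ contributes at least
$$\mathsf H(O_{n+1}|\theta_n,S_n)-\mathsf H(O_{n+1}|O_{1:n}).$$
The flip, $V_{n+1}$ and $I_{n+1}$ are independent of $O_{1:n}$. The difference therefore equals
$$
\frac pM\sum_{i=1}^M\mathsf H\big(V_n(i)\,|\,\theta_n,S_n\big)\ge\frac pM\,\mathsf H(V_n|\theta_n,S_n)\ge p\Big(1-\frac BM\Big)\log2\ge0.4\,\varepsilon .
$$
Sum over $1\le n<N$. ∎

### A.6 Proof of Proposition 2

**Step 1.** The past and the future are independent given $X_0$. Given $X_0=x$, the future has density $\eta(x)$ with respect to $\mathsf P_+$. Hence $K=\bar\pi^\top\eta$, which proves (i).

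**Step 2.** Define $\mathcal R:L^2(\bar\mu)\to L^2(\mathsf P_-)$ by $\mathcal Rf=\bar\pi^\top f$, so that $\mathcal H=\mathcal R\mathcal L$. Reversibility gives $\mathcal L\mathcal L^*=\mathcal R^*\mathcal R=:G$, where $0\le G\le1$. The $s_j$ are therefore the eigenvalues of $G$. By stationarity and martingale convergence, $\mathsf E\,\pi_t(f)^2$ increases to $\langle f,Gf\rangle$ as $t\to\infty$.

Let $e_1,\dots,e_d$ be orthonormal eigenfunctions of $-A$, and take $f\in\operatorname{span}\{e_j:j>k\}$. The filtering equation gives
$$\pi_T(f)=\int_0^T\operatorname{Cov}_{\pi_t}(e^{(T-t)A}f,\,h)^\top dI_t .$$
By the Cauchy–Schwarz inequality,
$$\mathsf E\,\pi_T(f)^2\le\|h\|_\infty^2\int_0^T\|e^{tA}f\|^2dt\le\frac{\|h\|_\infty^2\|f\|^2}{2\lambda_{k+1}} .$$
The min-max principle yields the bound on $s_{k+1}$.

**Step 3.** Since $\mathsf E\,\pi_t(e_j)^2$ is nondecreasing, Itô's formula gives
$$2\lambda_j\,\mathsf E\,\pi_t(e_j)^2\le\mathsf E\,\big|\pi_t\big(e_j(h-\pi_t(h))\big)\big|^2 .$$
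Sum over $j$, use Parseval's identity and $|h-\pi_t(h)|\le2\|h\|_\infty$, and let $t\to\infty$. With $G_{jj}=\langle e_j,Ge_j\rangle$, this gives
$$\sum_j\lambda_jG_{jj}\le2\|h\|_\infty^2\operatorname{tr}G .$$
The indices $j>n_0$ thus carry at most half of the trace, so $\operatorname{tr}G\le2n_0$. By Ky Fan's maximum principle,
$$\sum_{j>k}s_j\le\sum_{j>k}G_{jj}\le\frac{4n_0\|h\|_\infty^2}{\lambda_{k+1}} .$$
The bound on $\delta_k$ follows from $\delta_k^2\le s_{k+1}\sum_{j>k}s_j$. ∎
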